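# The Sharp Trade-Off Between Domain Consistency and Information Preservation for Log-Concave Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

**Unpaired noise models need a latent code that describes an image and has nearly the same law whether it is inferred from the clean image or from its noisy version. The resulting trade-off has been bounded only for a few classes of maps. We ask for its value over all representations, including nonlinear and randomized ones, and determine it for every log-concave signal in white Gaussian noise. The least reconstruction error is the convex envelope of a reparametrized Fisher-information distortion function, up to an arbitrarily small relative error and a dimension-free multiple of the optimal denoising error. The main tool is a strong converse that needs neither independence nor concentration of the signal. In high dimension and at high signal-to-noise ratio, plain noise injection is asymptotically optimal exactly when the two latent laws must overlap by at least 0.2338…. For Gaussian images with $K$ pixels and a summable power-law spectrum, a linear code with $o(\sqrt K)$ coefficients is optimal when the tolerance is small.**

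## 1 Introduction

Several methods learn a noise model from unpaired clean and noisy images by passing both through a common latent space [1, 2, 3]. Zou, Zhang, Shen and Bao [1] isolate two requirements on this space. *Domain consistency* asks that a clean image $X\in\mathbb R^K$ and its noisy version $Y$ induce latent laws within $L^1$ distance $\varepsilon$ on average. *Information preservation* asks that $X$ can be recovered with small squared error.

They compare three classes of maps. For noise injection they obtain an error $\gtrsim K^2/\varepsilon^2$, and for orthogonal projections an error $\lesssim K-\varepsilon^2$. For their Multi-Scale image Representation (MSR) mappings they obtain $\lesssim r^*-\varepsilon^2$, where $r^*$ is an intersection rank of signal and noise.

This comparison suggests a question: **how much of an image can any consistent representation keep?** Let $q_1,q_2$ be arbitrary Markov kernels into a common latent space. Let $Z_1\sim q_1(\cdot|X)$ and $Z_2\sim q_2(\cdot|Y)$, and let $\hat x$ be a decoder. We study

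$$
e^*(\varepsilon)=\inf_{q_1,q_2,\hat x}\ \max_{i=1,2}\mathbb E|X-\hat x(Z_i)|^2
\quad\text{s.t.}\quad
\mathbb E\|q_1(\cdot|X)-q_2(\cdot|Y)\|_1\le\varepsilon. \tag{1}
$$

We write $e_1^*(\varepsilon)$ for the infimum when only the error from the clean input, $i=1$, is counted.

In [1], the error is measured before a fixed Gaussian inference layer and the consistency after it. Shrinking the weights of that layer would make the constraint vacuous. We therefore measure both quantities at the latent code, which is also the decoder's input. Without that layer, the problem of [1] is $e_1^*$ with $q_1=q_2$ restricted to a given class and $\hat x$ the identity.

Our contributions are as follows.

**(i)** We determine $e^*$, with its sharp leading constant, for every log-concave signal in white Gaussian noise (Theorem 1). The error terms are uniform in the dimension, the signal law and the noise level.

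**(ii)** We prove that an encoder of a log-concave signal that works on an event of fixed positive probability can be converted into one that works on the whole distribution, at almost the same cost (Theorem 2).

**(iii)** We evaluate the answer for high-resolution and multi-scale models (Section 5). Below an explicit tolerance, one shared linear Gaussian encoder is asymptotically optimal for both $e^*$ and $e_1^*$.

## 2 Related Works

**Unpaired noise modeling.** DeFlow [3] conditions on a domain-invariant function of the image, and LUD-VAE [2] obtains invariance by injecting noise. LUD-DIF [4] matches the noise levels of the two domains and then samples from a posterior, as in SDEdit [5], and it bounds the resulting bias from above. Our construction uses the same two operations. These works and [1] analyze particular constructions. We know of no earlier sharp lower bound for (1) over all representations.

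**Agreement and stability.** Exact agreement between correlated observers is governed by the common information of Gács and Körner [6]. Steinberg [7] studies common reconstruction when communication is allowed, and Bogdanov and Mossel [8] study agreement on random bits without it. Noise-resistant rounding [9] and replicable estimation [10] relate stability to isoperimetry at the level of orders of magnitude. The Fisher information of an encoder was proposed as a robustness penalty by Pensia, Jog and Loh [11], who solved the Gaussian case. Our function $F$ is the constrained form of their squared-error objective. Theorem 1 shows that it governs a problem in which no smoothness is required.

**Gaussian comparison and transport.** Proposition 3 is a posterior version of Borell's inequality [12]. It uses the Lipschitz principle of Bakry and Ledoux [13] and is close in spirit to Eldan's proof [14]. Novaga and Song [15] recently applied a Gaussian isoperimetric inequality after smoothing to study lattice tiles. Proving strong converses by transport goes back to Marton [16], and the estimate on the Brenier map in Appendix D is due to Cordero-Erausquin [17]. The new step in Theorem 2 is to encode a noisy copy of the transport displacement, which therefore need not be small.

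## 3 Methodology

We first state the main theorem. We then collect two estimates on Fisher information and use them to construct asymptotically optimal representations.

Throughout, $N,N',N_0$ are independent standard Gaussian vectors, and $\gamma_s$ is the density of $\mathcal N(0,sI)$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Constants depend only on their subscripts. For $W_s=X+\sqrt sN$, let $\bar x_s(w)$ and $\Sigma_s(w)$ be the mean and covariance of $X$ given $W_s=w$. The optimal denoising error is

$$m(s)=\mathbb E|X-\bar x_s(W_s)|^2 .$$

### 3.1 The Trade-Off Function

**Assumption 1.** *The signal $X$ has a log-concave density $\mu$ on $\mathbb R^K$, and $Y=X+\sigma N_0$ with $\sigma>0$ and $N_0$ independent of $X$.*

*Remark.* This assumption is in force throughout. It covers Gaussian fields, Laplace priors on wavelet coefficients, Gibbs priors with convex energies, and uniform laws on convex bodies. The rank of [1] is then always $r^*=K$, because signal and noise both have densities after any diffeomorphism.

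An *encoder* is a measurable family of probability densities $q(z|x)$ with respect to a $\sigma$-finite measure $dz$. It is *smooth* if every $q(z|\cdot)$ is $C^1$. In that case its Fisher information is

$$j_q(x)=\int\frac{|\nabla_xq(z|x)|^2}{q(z|x)}\,dz,\qquad \mathcal J(q)=\mathbb E\,j_q(X).$$

For $Z\sim q(\cdot|X)$, define

$$F(J)=\inf\{\mathbb E|X-\hat x(Z)|^2:\ q\text{ smooth},\ \mathcal J(q)\le J\},\qquad F(\infty)=0.$$

This function depends only on the clean distribution. Next, put

$$\psi(\delta)=\|\mathcal N(0,1)-\mathcal N(\delta,1)\|_1=2-4\Phi(-\delta/2),\qquad \delta_\varepsilon=\psi^{-1}(\varepsilon)=\sqrt8\,\mathrm{erf}^{-1}(\varepsilon/2).$$

The function $\psi$ is increasing, concave and 1-Lipschitz. Finally, let

$$\mathcal E(\varepsilon)=\inf\{\mathbb E\,F(\Delta^2/\sigma^2):\ \mathbb E\,\psi(\Delta)\le\varepsilon\}, \tag{2}$$

where $\Delta$ ranges over random variables with finitely many values in $[0,\infty]$. Equivalently, $\mathcal E$ is the lower convex envelope of $\varepsilon\mapsto F(\delta_\varepsilon^2/\sigma^2)$ on $[0,2]$.

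**Theorem 1.** *For every $\varepsilon\in(0,2)$ and $\zeta>0$ there is a constant $C_{\varepsilon,\zeta}$, independent of $K$, $\mu$ and $\sigma$, such that*

$$|e^*(\varepsilon)-\mathcal E(\varepsilon)|\le\zeta\,\mathcal E(\varepsilon)+C_{\varepsilon,\zeta}\,m(\sigma^2). \tag{3}$$

*In particular, $e^*(\varepsilon)/\mathcal E(\varepsilon)\to1$ along every sequence of problems with $m(\sigma^2)/\mathcal E(\varepsilon)\to0$.*

*Remark.* We always have $e^*\ge m(\sigma^2)$, and (3) is asymptotically exact whenever $e^*/m(\sigma^2)\to\infty$. The additive term cannot be removed. For $K=1$, a very wide Gaussian prior and small $\varepsilon$, the formulas of Section 5 give $\mathcal E(\varepsilon)\sim2\sigma^2/(\pi\varepsilon^2)$. Adding uniform noise of width $\sqrt{8/\pi}\,\sigma/\varepsilon$ is feasible and achieves a third of this.

### 3.2 Estimates on Fisher Information

Call a probability measure $Q$ *$s$-strongly log-concave* if its density is $\gamma_s$ times a log-concave function. The posterior of $X$ given $W_s=w$ has this property. We use the following standard facts about such $Q$.

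**(F1)** The Poincaré, logarithmic Sobolev and transport inequalities hold [18]:
$$\mathrm{Var}_Qf\le s\,\mathbb E_Q|\nabla f|^2,\qquad D_{\rm KL}(\nu\|Q)\le\tfrac s2\,\mathbb E_\nu\big|\nabla\log\tfrac{d\nu}{dQ}\big|^2,\qquad \mathcal W_2^2(\nu,Q)\le2s\,D_{\rm KL}(\nu\|Q).$$

**(F2)** Under $Q$, an $\ell$-Lipschitz real function has the law of $h(V)$, where $V\sim\mathcal N(0,1)$ and $h$ is nondecreasing and $\ell\sqrt s$-Lipschitz [13].

**(F3)** Every integrable $C^1$ vector field $u$ satisfies $\mathbb E_Q|u-\mathbb E_Qu|\le2\sqrt s\,\mathbb E_Q\|\nabla u\|_{\rm F}$. This is Pisier's Gaussian inequality [19] combined with Caffarelli's contraction theorem [20].

By (F1), $\Sigma_s\preceq sI$. We also have $\nabla\bar x_s=\Sigma_s/s$ and $m'(s)=\mathbb E\,\mathrm{Tr}\,\Sigma_s^2/s^2$ [21]. Hence

$$\bar x_s\text{ is 1-Lipschitz},\qquad m(s)\le m(bs)\le b\,m(s)\quad(b\ge1). \tag{4}$$

Given an encoder $q$ with output $Z$, set

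$$p(z|w)=\mathbb E[q(z|X)\mid W_s=w],\qquad J_s=\mathbb E\,j_p(W_s),\qquad q^s(z|x)=\mathbb E\,p(z|x+\sqrt sN).$$

The *smoothed encoder* $q^s$ adds noise, draws a posterior sample $X''$, and applies $q$ to $X''$. Since $X''\sim\mu$ and $\mathbb E|X-X''|^2=2m(s)$, smoothing increases the root mean squared error by at most $\sqrt{2m(s)}$.

**Proposition 1.** *Every encoder satisfies $J_s\le\frac2sI(X;Z|W_s)$. If $q$ is smooth, then $\frac2sI(X;Z|W_s)\le\mathcal J(q)$. If $q\le1$, then $q^s$ is smooth and $\mathcal J(q^s)\le J_s$.*

**Proposition 2.** *For $J>0$, let $\tau_J$ be the unique positive solution of $m(\tau)=J\tau^2$.*

*(i) We have $\frac14m(\tau_J)\le F(J)\le2m(\tau_J)$, and $F(J/b)\le8bF(J)$ for $b\ge1$.*

*(ii) If $\tau_J\le m(\tau_J)$, there is a smooth encoder $q_0$ with output $Z_0\in\mathbb R^K$ such that $\mathbb E\,j_{q_0}(X)^2\le5J^2$ and $\mathbb E|X-Z_0|^4\le144\,m(\tau_J)^2$.*

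The proofs are in Appendices A and B. From now on, $\tau=\tau_{1/\sigma^2}$ and $\Lambda=m(\tau)=\tau^2/\sigma^2$. For $\varepsilon\in(0,2)$ and $\varepsilon'\ge\varepsilon/2$,

$$c_\varepsilon\Lambda\le\mathcal E(\varepsilon)\le C_\varepsilon\Lambda,\qquad|\mathcal E(\varepsilon')-\mathcal E(\varepsilon)|\le C_\varepsilon|\varepsilon'-\varepsilon|\,\Lambda. \tag{5}$$

Indeed, Proposition 2(i) shows that $F(\delta^2/\sigma^2)$ is comparable to $\Lambda$ for each fixed $\delta\in(0,\infty)$. Taking $\Delta=\delta_\varepsilon$ gives the upper bound. By Markov's inequality, every feasible $\Delta$ has $\psi(\Delta)\le1+\varepsilon/2$ with probability at least $(2-\varepsilon)/(2+\varepsilon)$, which gives the lower bound. The last estimate follows from convexity and the upper bound at $\varepsilon/4$.

### 3.3 The Construction of Optimal Representations

For a parameter $M\ge2$, put

$$s=M\sigma^2,\qquad\rho=\sqrt{1-1/M},\qquad W=Y+\sqrt{s-\sigma^2}\,N. \tag{6}$$

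*Proof of the upper bound in Theorem 1.* We (i) turn one smooth encoder into a consistent pair, and (ii) mix several such pairs.

**(i)** Let $q$ be smooth with $\mathcal J(q)\le\delta^2/\sigma^2$. Define

$$q_1(z|x)=q^s(z|x),\qquad q_2(z|y)=\mathbb E\,p\big(z\,\big|\,y+\sqrt{s-\sigma^2}\,N\big).$$

Thus $Z_2\sim p(\cdot|W)$, and $(X,Z_1)$ has the same law as $(X,Z_2)$. The consistency error is the $L^1$ distance between the laws of $(X,Y,Z_1)$ and $(X,Y,Z_2)$. It therefore equals

$$\mathbb E\,\|\mathcal N(X,\sigma^2I)-\mathrm{Law}(Y|X,Z_2)\|_1 .$$

Both measures are mixtures over $w$ of $\mathcal N\big(X+(w-X)/M,\ \rho^2\sigma^2I\big)$. The mixing laws are $\mathcal N(X,sI)$ and $\mathrm{Law}(W|X,Z_2)$. Let $R$ be their $\mathcal W_2$ distance. Applying (F1) to $\mathcal N(X,sI)$ and then using Proposition 1 gives

$$\mathbb ER^2\le2s\,I(W;Z_2|X)\le s^2J_s\le M^2\sigma^2\delta^2 .$$

Couple the mixing laws optimally. By concavity of $\psi$, the consistency error is at most

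$$\mathbb E\,\psi\Big(\frac R{M\rho\sigma}\Big)\le\psi(\delta/\rho)\le\psi(\delta)/\rho.$$

**(ii)** Take $\Delta$ with $\mathbb E\psi(\Delta)\le\rho\varepsilon$. Each side draws a value $\delta$ from the law of $\Delta$ and includes it in its output. If $\delta<\infty$, it uses the pair in (i), built from a nearly optimal encoder for $F(\delta^2/\sigma^2)$. If $\delta=\infty$, the two sides output $x$ and $\bar x_{\sigma^2}(y)$, respectively.

The consistency error is at most $\varepsilon$. Minkowski's inequality and (4) give

$$\sqrt{e^*(\varepsilon)}\le\sqrt{\mathcal E(\rho\varepsilon)}+\sqrt{2M\,m(\sigma^2)} .$$

By (5), taking $M$ large in terms of $\varepsilon$ and $\zeta$ proves the upper bound in (3). ∎

The construction uses only $\mu$ and $\sigma$, both of which are determined by the unpaired marginals.

## 4 Theoretical Analysis of Arbitrary Representations

For the lower bound, we must turn an arbitrary consistent pair into smooth encoders. Two geometric facts are needed. Their proofs are in Appendices C and D.

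**Proposition 3.** *Let $A,B\subset\mathbb R^K$ be Borel sets.*

*(i) For any $s>0$, write $\mathbb P(X\in A|W_s=w)=\Phi(-\alpha(w))$. If $0<\mu(A)<1$, then $\alpha$ is $s^{-1/2}$-Lipschitz.*

*(ii) In the setting (6), also write $\mathbb P(Y\in B|W=w)=\Phi(-\beta(w))$. If $S,V$ are jointly standard normal with correlation $\rho$, then*
$$\mathbb P(X\in A,\ Y\in B\mid W=w)\le\mathbb P\big(S>\alpha(w),\ V>\beta(w)\big).$$

**Proposition 4.** *Let $0<\eta<\frac12$ and $s>0$, and let $\nu\le\mu/\eta$ be a probability density. There are a coupling $(X,X')$ of $\mu$ and $\nu$ and a measurable map $v$ such that, for $N$ independent of $(X,X')$,*
$$\mathbb P\big(|X'-X-v(X+\sqrt sN)|>C_\eta\sqrt s\big)\le\eta.$$

**Levels of an encoder.** Given an encoder $q$ with output $Z$, draw $T$ uniformly from $(0,q(Z|X))$ and put $\Xi=(Z,T)$. For $\xi=(z,t)$, let $A_\xi=\{x:q(z|x)>t\}$. With respect to $d\xi=dz\,dt$, the density of $\Xi$ given $X=x$ is $\mathbf 1_{A_\xi}(x)$. Its density given $W_s=w$ is

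$$p_\xi(w)=\mathbb P(X\in A_\xi|W_s=w)=\Phi(-\alpha_\xi(w)).$$

Define the *level* $g=\max\{\alpha_\Xi(W_s),0\}$ and the *mean level* $G=\mathbb E[g|X,\Xi]$. Gaussian tail bounds, Proposition 3(i) and the Gaussian Poincaré inequality give

$$e^{-(g+2)^2/2}\le p_\Xi(W_s)\le e^{-g^2/2},\qquad\mathrm{Var}(g\mid X,\Xi)\le1. \tag{7}$$

The following theorem is the strong converse.

**Theorem 2.** *Assume $\tau\ge\sigma^2$, and let $0<\eta<\frac12$, $b\ge0$ and $s>0$. Let $q$ be an encoder with output $Z$, let $N$ be independent of $(X,Z)$, and let $r(z|w)$ be any family of probability densities. Suppose that an event $\Omega$ determined by $(X,Z)$ satisfies*

$$\mathbb P(\Omega)\ge\eta,\qquad\mathbb P\big(q(Z|X)>e^{b^2/2}\,r(Z|W_s)\ \big|\ \Omega\big)\le\eta .$$

*Then, for any decoder $\hat x$ and $D=\mathbb E[\,|X-\hat x(Z)|^2\mid\Omega\,]$,*

$$F\left(\frac{(b+C_\eta)^2}{(1-\eta)s}+\frac{9\sqrt\eta}{\sigma^2}\right)^{1/2}\le\sqrt D+3\sqrt{m(s)}+6\eta^{1/4}\sqrt\Lambda. \tag{8}$$

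*Proof of Theorem 2.* We (i) transport the signal into $\Omega$, (ii) discard the rare outputs of high level, and (iii) smooth the encoder and replace the discarded outputs. Put $s'=(1-\eta)s$ and, within this proof, $W=X+\sqrt{s'}N$.

**(i)** Let $\omega(x)=\mathbb P(\Omega|X=x)$ and $\nu=\omega\mu/\mathbb P(\Omega)\le\mu/\eta$. Take $(X,X')$ and $v$ from Proposition 4 at variance $s'$. Given $(X,X')$, draw $Z'$ with density

$$q_\Omega(z|X')=q(z|X')\,\mathbf 1_\Omega(X',z)/\omega(X').$$

Set

$$U=X'-X+\sqrt{\eta s}\,N',\qquad\tilde Z=(U,Z').$$

Then $(X',Z',W+U)$ has the law of $(X,Z,W_s)$ conditioned on $\Omega$.

Decode $\tilde Z$ by $\tilde x=\bar x_{\eta s}(\hat x(Z')-U)$. Since $X'-U=X-\sqrt{\eta s}\,N'$ and $\bar x_{\eta s}$ is 1-Lipschitz,

$$(\mathbb E|X-\tilde x|^2)^{1/2}\le\sqrt{m(\eta s)}+\sqrt D. \tag{9}$$

Let $\tilde q(\cdot|x)$ be the density of $\tilde Z$ given $X=x$, and define the probability densities

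$$\tilde r(u,z|w)=\gamma_{\eta s}(u-v(w))\,r(z|w+u).$$

The ratio $\tilde q(\tilde Z|X)/\tilde r(\tilde Z|W)$ equals

$$\frac{\tilde q(\tilde Z|X)}{\gamma_{\eta s}(U-X'+X)\,q_\Omega(Z'|X')}\cdot\frac{\gamma_{\eta s}(U-X'+X)}{\gamma_{\eta s}(U-v(W))}\cdot\frac1{\omega(X')}\cdot\frac{q(Z'|X')}{r(Z'|W+U)} .$$

We bound the four factors separately.

- The first has mean at most 1, so it exceeds $1/\eta$ with probability at most $\eta$.
- The logarithm of the second is $|\vartheta|^2/2+\langle\vartheta,N'\rangle$, where $\vartheta=(X'-X-v(W))/\sqrt{\eta s}$ is independent of $N'$. By Proposition 4, it exceeds a constant $C_\eta$ with probability at most $2\eta$.
- The third exceeds $\eta^{-2}$ with probability $\nu(\omega<\eta^2)\le\eta$.
- The fourth exceeds $e^{b^2/2}$ with probability at most $\eta$, by hypothesis.

Thus, with $H=b^2/2+C_\eta$,

$$\mathbb P\big(\tilde q(\tilde Z|X)>e^H\tilde r(\tilde Z|W)\big)\le5\eta. \tag{10}$$

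**(ii)** Form $\Xi$, $g$ and $G$ for $\tilde q$ at variance $s'$. Outside the event in (10), $\Xi$ belongs to the set $\{(z,t):t\le e^H\tilde r(z|W)\}$, which has measure $e^H$. Given $W$, the density of $\Xi$ is $p_\xi(W)$. Hence the probability that $\Xi$ lies in this set and $p_\Xi(W)<\eta e^{-H}$ is at most $\eta$. By (7),

$$\mathbb P(g>b_1)\le6\eta,\qquad b_1=\sqrt{2H+2\log(1/\eta)}\le b+C_\eta .$$

Let $\Xi'=\Xi$ if $G\le b_1+2$, and let $\Xi'$ be a new symbol $*$ otherwise. On $\{\Xi'=*\}$, Chebyshev's inequality gives $g>b_1$ with conditional probability at least $3/4$. Therefore $\mathbb P(\Xi'=*)\le8\eta$.

Give $*$ unit mass in the reference measure. The density of $\Xi'$ given $X$ is then at most 1. Compare it with the density that equals $\frac12p_\xi(w)$ at $\xi$ and $\frac12$ at $*$. The variational formula for mutual information and (7) give

$$I(X;\Xi'|W)\le\log2+\tfrac12\,\mathbb E\big[(g+2)^2\,\mathbf 1_{G\le b_1+2}\big]\le\tfrac12(b_1+5)^2 .$$

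**(iii)** Smooth the encoder of $\Xi'$ at variance $s'$. By Proposition 1, its Fisher information is at most $(b_1+5)^2/s'$. It still outputs $*$ with probability at most $8\eta$. By (9), the other outputs contribute at most $(\sqrt D+3\sqrt{m(s)})^2$ to the mean squared error.

Whenever the output is $*$, append a fresh sample $Z_0\sim q_0(\cdot|X)$ and decode it as $Z_0$. Here $q_0$ comes from Proposition 2(ii) with $J=\sigma^{-2}$, which applies because $\tau\ge\sigma^2$. By the chain rule and Cauchy–Schwarz, the Fisher information increases by

$$\mathbb E[\mathbf 1_*\,j_{q_0}(X)]\le9\sqrt\eta/\sigma^2.$$

The output $*$ contributes $\mathbb E[\mathbf 1_*|X-Z_0|^2]\le36\sqrt\eta\,\Lambda$ to the error. This proves (8). ∎

*Proof of the lower bound in Theorem 1.* If $\tau<\sigma^2$, then $\mathcal E(\varepsilon)\le C_\varepsilon m(\sigma^2)$ by (5), and there is nothing to prove. Assume $\tau\ge\sigma^2$, and take a feasible pair with errors $D_1,D_2$.

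Applying the decoder and rounding to a fine grid does not increase the consistency error, and changes $D_1,D_2$ arbitrarily little. We may therefore assume that the latent space is countable.

Use the notation (6). Form $\Xi_1,g_1,G_1$ and the sets $A_\xi$ for $q_1$, with signal $X$ and variance $s$. Form $\Xi_2,g_2,G_2$ and the sets $B_\xi$ for $q_2$, with the log-concave signal $Y$ and variance $s-\sigma^2$. We show that (i) consistency bounds the levels and (ii) the levels bound the errors, and then (iii) combine the two.

**(i)** The constraint in (1) says that

$$1-\frac\varepsilon2\le\mathbb E\sum_z\min\{q_1(z|X),q_2(z|Y)\}=\int\mathbb P(X\in A_\xi,\ Y\in B_\xi)\,d\xi. \tag{11}$$

Condition on $W$ and apply Proposition 3(ii). We have

$$\mathbb P(S>\alpha,V>\beta)\le\mathbb P(S>\alpha,V>S)+\mathbb P(V>\beta,S>V).$$

The function $\mathbb P(V>S|S)=\Phi\big(-S/((1+\rho)\sqrt M)\big)$ decreases in $S$ and has mean $\frac12$. Treating $\alpha\ge0$ and $\alpha<0$ separately, we get

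$$\mathbb P(S>\alpha,V>S)\le\Phi(-\alpha)\,\Phi\big(-\alpha_+/(2\sqrt M)\big).$$

The other term is symmetric. The factors $\Phi(-\alpha_\xi(W))$ and $\Phi(-\beta_\xi(W))$ are the conditional densities of $\Xi_1$ and $\Xi_2$. So (11) gives $1-\varepsilon/2\le\sum_i\mathbb E\,\Phi(-g_i/(2\sqrt M))$, that is,

$$\tfrac12\,\mathbb E\,\psi(g_1/\sqrt M)+\tfrac12\,\mathbb E\,\psi(g_2/\sqrt M)\le\varepsilon. \tag{12}$$

**(ii)** Fix an integer $L\ge2$ and put $\eta=(6L)^{-4}$. For each side $i$ and $1\le k\le L^2$, let

$$\Omega_{ik}=\{(k-1)/L\le G_i/\sqrt M<k/L\},\qquad b_k=k\sqrt M/L+\eta^{-1/2}+2 .$$

By (7) and Chebyshev's inequality, $\mathbb P(g_i+2>b_k\mid\Omega_{ik})\le\eta$. Whenever $\mathbb P(\Omega_{ik})\ge\eta$, we apply Theorem 2 with $b=b_k$ and the following choices.

- For $i=1$, take the output $\Xi_1$, the variance $s$, and $r(\xi|w)=\Phi(-\alpha_\xi(w))$.
- For $i=2$, regard $(Y-X,\Xi_2)$ as the output of an encoder of $X$, with density $\gamma_{\sigma^2}(n)\mathbf 1_{B_\xi}(x+n)$. Take the variance $s-\sigma^2$ and $r(n,\xi|w)=\gamma_{\sigma^2}(n)\,\Phi(-\beta_\xi(w+n))$.

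In both cases (7) gives $q/r\le e^{(g_i+2)^2/2}$, so the hypothesis holds. The argument of $F$ in (8), multiplied by $\sigma^2$, is at most

$$\frac{(b_k+C_\eta)^2}{(1-\eta)(M-1)}+\frac1{4L^2}\ \xrightarrow[M\to\infty]{}\ \frac{k^2}{(1-\eta)L^2}+\frac1{4L^2}<\frac{(k+1)^2}{L^2}.$$

Choose $M=M_L\ge L^2$ so that the left side is at most $(k+1)^2/L^2$ for all $k\le L^2$.

Define $\Delta_i=(k+1)/L$ on each $\Omega_{ik}$ of probability at least $\eta$, and $\Delta_i=\infty$ elsewhere. Combining (8) over these events by Minkowski's inequality gives

$$\big(\mathbb E\,F(\Delta_i^2/\sigma^2)\big)^{1/2}\le\sqrt{D_i}+3\sqrt{M\,m(\sigma^2)}+\sqrt\Lambda/L. \tag{13}$$

The omitted events $\Omega_{ik}$ have total probability at most $L^2\eta\le1/L$, and $\mathbb E|g_i-G_i|\le1$. Hence every nondecreasing 1-Lipschitz $\chi:[0,\infty]\to[0,2]$ satisfies

$$\mathbb E\,\chi(\Delta_i)\le\mathbb E\,\chi(g_i/\sqrt M)+5/L+\chi(\infty)-\chi(L). \tag{14}$$

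**(iii)** Let $\Delta$ have the equal mixture of the laws of $\Delta_1$ and $\Delta_2$. By (12) and (14), $\mathbb E\psi(\Delta)\le\varepsilon+5/L+2-\psi(L)$. So (2) and (13) imply

$$\mathcal E\big(\varepsilon+5/L+2-\psi(L)\big)^{1/2}\le\sqrt{e^*(\varepsilon)}+3\sqrt{M_L\,m(\sigma^2)}+\sqrt\Lambda/L .$$

By (5), taking $L$ large in terms of $\varepsilon$ and $\zeta$ proves the lower bound in (3). ∎

## 5 Applications to Signal Models

When $F$ is asymptotically a power, the trade-off has a closed form. For $\kappa>0$, let $\delta^*_\kappa$ maximize $\delta^\kappa\Phi(-\delta/2)$, and put $\varepsilon_\kappa=\psi(\delta^*_\kappa)$. Numerically, $\varepsilon_2\approx1.532$ and $\varepsilon_1\approx1.096$.

**Theorem 3.** *Consider a sequence of problems and scales $\Theta$ such that $m(\sigma^2)/\Theta\to0$ and $F(\delta^2/\sigma^2)/\Theta\to\delta^{-\kappa}$ for every $\delta>0$. Then*

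$$\frac{e^*(\varepsilon)}\Theta\to\begin{cases}\delta_\varepsilon^{-\kappa},&0<\varepsilon\le\varepsilon_\kappa,\\[4pt](\delta_\kappa^*)^{-\kappa}\,\dfrac{2-\varepsilon}{2-\varepsilon_\kappa},&\varepsilon_\kappa\le\varepsilon<2.\end{cases}$$

*For $0<\varepsilon\le\varepsilon_{\kappa/2}$, the ratio $e_1^*(\varepsilon)/\Theta$ has the same limit.*

The proof is in Appendix E. To compute $F$, we use the van Trees inequality [22]. If $\mu$ is $C^1$ with $\mathcal I_j=\int(\partial_j\mu)^2/\mu<\infty$, then every smooth encoder satisfies

$$\mathbb E(X_j-\hat x_j(Z))^2\ge\frac1{\mathcal I_j+\mathcal J_j},\qquad \mathcal J_j=\mathbb E(\partial_j\log q(Z|X))^2. \tag{15}$$

### 5.1 High Signal-to-Noise Ratio

Let $\mathcal I=\sum_j\mathcal I_j$. Inequality (15) and Gaussian noise injection give $K^2/(J+\mathcal I)\le F(J)\le K^2/J$. Also $m(\sigma^2)\le K\sigma^2$. If $K\to\infty$ and $\sigma^2\mathcal I\to0$, Theorem 3 applies with $\Theta=K^2\sigma^2$ and $\kappa=2$. Thus

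$$e^*(\varepsilon)\sim\frac{K^2\sigma^2}{8\,\mathrm{erf}^{-1}(\varepsilon/2)^2}\qquad(0<\varepsilon\le\varepsilon_2),$$

and the same holds for $e_1^*$ when $\varepsilon\le\varepsilon_1$.

The shared map $x\mapsto x+(\sigma\sqrt K/\delta_\varepsilon)N$ attains this error. It is feasible because $\mathbb E\psi(\delta_\varepsilon|N_0|/\sqrt K)\le\varepsilon$. So the rate that [1] derives for noise injection is, in this regime, a limit on every representation, and noise injection has the optimal constant. This does not conflict with the upper bounds of [1], whose hidden constants grow with the signal variance.

For $\varepsilon>\varepsilon_2$, it is strictly better to inject noise only part of the time. At the threshold, the overlap of the two latent laws is $1-\varepsilon_2/2=0.2338\ldots$. The same maximization gives the optimal acceptance rate of random-walk Metropolis [23].

### 5.2 Multi-Scale Gaussian Images

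Let $X\sim\mathcal N(0,\mathrm{diag}(\lambda_j))$ in an orthonormal basis, such as a wavelet basis. Minimizing the sum of the bounds (15) subject to $\sum_j\mathcal J_j=J$ gives

$$F(J)=\sum_j\min\{\lambda_j,\theta\},\qquad \mathcal J_j=(1/\theta-1/\lambda_j)_+ ,$$

where $\theta$ is fixed by the constraint. The encoder $z_j=\sqrt{\mathcal J_j}\,x_j+N_j$ attains this value (compare [11]). It uses only the $d$ coefficients with $\lambda_j>\theta$. Applied to both domains, it has consistency error at most $\psi(\sigma\sqrt J)$, and both reconstruction errors are at most $F(J)+d\sigma^2$.

Now let $\lambda_j=j^{-a}$ with $a>1$, and let $\sigma^2\asymp1/K$. After division of the image by $\sqrt K$, this describes a fixed signal and noise power per pixel. Comparing sums with integrals gives

$$J\sim\frac a{a+1}\,d^{a+1},\qquad F(J)\sim\frac a{a-1}\,d^{1-a},\qquad m(\sigma^2)\asymp K^{-(a-1)/a}.$$

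Theorem 3 therefore applies with $\kappa=2(a-1)/(a+1)$. For $\varepsilon\le\varepsilon_\kappa$,

$$e^*(\varepsilon)\sim\frac a{a-1}\,d^{1-a},\qquad d\sim\Big(\frac{a+1}a\cdot\frac{\delta_\varepsilon^2}{\sigma^2}\Big)^{1/(a+1)}\asymp K^{1/(a+1)} .$$

An asymptotically optimal code is a weighted, noisy copy of the $d=o(\sqrt K)$ coarsest coefficients. This confirms the coarse-scale principle of [1] for this model and identifies the cutoff. It also shows that no nonlinear mapping improves the leading constant.

## 6 Conclusion

For log-concave signals in white Gaussian noise, the trade-off between domain consistency and information preservation is determined by one function of the clean distribution, its Fisher-information distortion function. The characterization is sharp whenever consistency costs much more than denoising. Two questions remain open here. One is the sharp value of $e_1^*$ outside the range of Theorem 3. The other is the extension to signal-dependent noise and to priors that are not log-concave, both of which occur in real images.

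## Appendix A: Proof of Proposition 1

Bayes' formula gives

$$\nabla_w\log p(z|w)=\big(\mathbb E[X|W_s=w,Z=z]-\bar x_s(w)\big)/s. \tag{16}$$

The distance between two means is at most the $\mathcal W_2$ distance between the laws. Apply the transport inequality in (F1) to the posteriors given $(w,z)$ and given $w$. Averaging yields $J_s\le\frac2sI(X;Z|W_s)$.

The relative density of these two posteriors is $q(z|\cdot)/p(z|w)$. The logarithmic Sobolev inequality therefore gives $I(X;Z|W_s)\le\frac s2\mathcal J(q)$.

If $q\le1$, then $p$ and $\nabla p=\mathrm{Cov}(q(z|X),X\mid w)/s$ are bounded. Hence $\nabla q^s=\mathbb E\nabla p$. By Cauchy–Schwarz, $|\mathbb E\nabla p|^2/\mathbb Ep\le\mathbb E(|\nabla p|^2/p)$, and integration proves the last claim. ∎

## Appendix B: Proof of Proposition 2

By (4), $m(t)/t^2$ decreases continuously and strictly from $\infty$ to $0$, so $\tau_J$ is well defined. In this appendix, write $\tau=\tau_J$ and $t(w)=\mathrm{Tr}\,\Sigma_\tau(w)$.

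**(i)** If $\mathcal J(q)\le J$, then (16) and Proposition 1 give

$$\mathbb E|X-\hat x(Z)|^2\ge\mathbb E|X-\mathbb E[X|W_s,Z]|^2=m(s)-s^2J_s\ge m(s)-s^2J .$$

At $s=\tau/2$, this is at least $m(\tau)/4$ by (4).

For the upper bound, let $Z_0$ be a fresh posterior sample given $W_\tau$, and let $q_0$ be the resulting encoder of $X$. Its error is $2m(\tau)$. The posterior density at $z$ has $w$-score $(z-\bar x_\tau(w))/\tau$, and it grows at most exponentially in $w$. As in Appendix A, $q_0$ is smooth and

$$j_{q_0}(x)\le\tau^{-2}\,\mathbb E\,t(x+\sqrt\tau N). \tag{17}$$

Thus $\mathcal J(q_0)\le J$ and $F(J)\le2m(\tau)$.

Let $\tau'=\tau_{J/b}\ge\tau$. Then $J\tau'/b=m(\tau')/\tau'\le m(\tau)/\tau=J\tau$. So $\tau'\le b\tau$, and $F(J/b)\le2b\,m(\tau)\le8bF(J)$.

**(ii)** Under the posterior given $w$, the bilinear form

$$\mathcal B(f_1,f_2)=\tau\,\mathbb E\langle\nabla f_1,\nabla f_2\rangle-\mathrm{Cov}(f_1,f_2)$$

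is positive semidefinite by (F1). Take $f_1=|x-\bar x_\tau(w)|^2$ and $f_2=\langle v,x\rangle$. Then

$$\mathcal B(f_1,f_2)=-\tau\,\partial_vt,\qquad\mathcal B(f_1,f_1)\le4\tau t,\qquad\mathcal B(f_2,f_2)=\tau^2\,v^\top\mathbf Hv,$$

where $\mathbf H=I/\tau-\Sigma_\tau/\tau^2=-\nabla^2\log(\mu*\gamma_\tau)$. Cauchy–Schwarz gives $(\partial_vt)^2\le4\tau t\,v^\top\mathbf Hv$ for all $v$.

The Brascamp–Lieb inequality [24] now yields

$$\mathrm{Var}\,t(W_\tau)\le\mathbb E\langle\mathbf H^{-1}\nabla t,\nabla t\rangle\le4\tau\,m(\tau).$$

If $\mathbf H$ is singular, add a vanishing quadratic to the potential and use the boundedness of $t$ to pass to the limit.

When $\tau\le m(\tau)$, it follows that $\mathbb Et^2\le5m(\tau)^2$, and (17) gives the first claim. By the posterior Poincaré inequality,

$$\mathbb E|X-Z_0|^4\le16\,\mathbb E|X-\bar x_\tau(W_\tau)|^4\le16\,\mathbb E(t^2+4\tau t)\le144\,m(\tau)^2 .\qquad∎$$

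## Appendix C: Proof of Proposition 3

Sets of zero or full measure are trivial, so assume $0<\mu(A)<1$.

**(i)** Fix $w$ and a unit vector $v$. By (F2), $\langle v,X\rangle$ has posterior law $h(V)$, with $h$ nondecreasing and $\sqrt s$-Lipschitz. Then

$$s\,\partial_v\Phi(-\alpha)=\mathrm{Cov}(\mathbf 1_A,\langle v,X\rangle\mid w)\le\mathrm{Cov}(\mathbf 1_{V>\alpha},h(V))\le\sqrt s\,\mathrm{Cov}(\mathbf 1_{V>\alpha},V)=\sqrt s\,\varphi(\alpha).$$

The first inequality is by rearrangement. The second holds because $\sqrt s\,V-h(V)$ is nondecreasing in $V$. Hence $|\nabla\alpha|\le s^{-1/2}$.

**(ii)** By (i), the map $y\mapsto\Phi^{-1}(\mathbb P(X\in A|Y=y))$ is $\sigma^{-1}$-Lipschitz. Given $W=w$, the law of $Y$ is $(s-\sigma^2)$-strongly log-concave. By (F2), $\mathbb P(X\in A|Y)$ then has the law of $\Phi(h(V))$, with $h$ nondecreasing and $\sqrt{M-1}$-Lipschitz. Since $X\to Y\to W$ is a Markov chain, $\mathbb E\,\Phi(h(V))=\Phi(-\alpha)$, and rearrangement gives

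$$\mathbb P(X\in A,Y\in B\mid w)\le\mathbb E[\Phi(h(V))\,\mathbf 1_{V>\beta}].$$

Put $h^*(V)=\sqrt{M-1}\,V-\sqrt M\alpha$, so that $\Phi(h^*(V))=\mathbb P(S>\alpha|V)$. The function $h^*-h$ is nondecreasing. Thus $\Phi(h^*)-\Phi(h)$ has mean zero and changes sign at most once, from negative to positive. Its integral over $\{V>\beta\}$ is therefore nonnegative, which proves the claim. ∎

## Appendix D: Proof of Proposition 4

Replace $\mu$ and $\nu$ by $\mu*\gamma_t$ and $\nu*\gamma_t$. This preserves log-concavity and the bound $\nu\le\mu/\eta$. For small $t$, each new law can be coupled with the old one so that the samples differ with probability at most $\eta/4$. By gluing these couplings, it suffices to treat the new laws with exceptional probability $\eta/2$.

Now $\mu=e^{-f}$, where $f$ is smooth and convex and $\nabla f$ is Lipschitz. The Brenier map $\mathcal T$ between two smooth positive densities on $\mathbb R^K$ is a smooth diffeomorphism with symmetric positive definite Jacobian [25]. Put $X'=\mathcal T(X)$ and $u(x)=\mathcal T(x)-x$.

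The change of variables formula gives $e^{-f}\le\eta^{-1}e^{-f\circ\mathcal T}\det\nabla\mathcal T$. Let $\ell_j>-1$ be the eigenvalues of $\nabla u$. By convexity of $f$,

$$R:=\sum_j\big(\ell_j-\log(1+\ell_j)\big)\le\log\frac1\eta+\mathrm{div}\,u-\langle\nabla f,u\rangle .$$

Integration by parts gives $\mathbb E\,\mathrm{div}\,u=\mathbb E\langle\nabla f,u\rangle$. Cutoffs can be removed here because $u,\nabla f\in L^2(\mu)$ and $\mathrm{div}\,u\ge-K$. Thus $\mathbb ER\le\log(1/\eta)$.

Since $\ell-\log(1+\ell)\ge\frac14\min\{\ell^2,|\ell|\}$, we have $\|\nabla u\|_{\rm F}\le2\sqrt R+4R\le1+5R$. Set $v(w)=\mathbb E[u(X)|W_s=w]$. Applying (F3) to each posterior gives

$$\mathbb E|u(X)-v(W_s)|\le2\sqrt s\,\big(1+5\log(1/\eta)\big).$$

Markov's inequality completes the proof. ∎

## Appendix E: Proof of Theorem 3

**The envelope.** The function $\delta^\kappa\Phi(-\delta/2)$ is strictly log-concave. Its maximizer $\delta^*_\kappa=2u$ satisfies

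$$\kappa=\frac{u\varphi(u)}{\Phi(-u)}>u^2, \tag{18}$$

and the middle expression increases with $u$.

Let $f(\varepsilon)=\delta_\varepsilon^{-\kappa}$. At $\delta=\delta_\varepsilon$, its derivative is $-\kappa/(2\delta^{\kappa+1}\varphi(\delta/2))$. So $f$ is convex wherever $\delta^2\le4(\kappa+1)$, and by (18) this includes $(0,\varepsilon_\kappa]$.

The ratio $f(\varepsilon)/(2-\varepsilon)$ is minimal at $\varepsilon_\kappa$. Hence the tangent there passes through $(2,0)$ and lies below $f$. The convex envelope of $f$ is therefore the stated limit.

The monotone functions $\varepsilon\mapsto F(\delta_\varepsilon^2/\sigma^2)/\Theta$ converge pointwise to $f$. After truncation at any fixed height, the limit is continuous on $[0,2]$, so the convergence is uniform. Thus every bounded minorant of $f$ is a minorant of these functions up to $o(1)$.

Affine minorants give the lower limit of $\mathcal E/\Theta$. Fixed one-point and two-point laws of $\Delta$ give the matching upper limit. Theorem 1 now proves the first claim.

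**The clean-input error.** Let $\varepsilon\le\varepsilon_{\kappa/2}$, and now put $u=\delta_\varepsilon/2$ and $\chi(\delta)=\Phi(\delta-u)$. By Proposition 2, $\Lambda\asymp\Theta$, so eventually $\tau\ge\sigma^2$. We use the notation from the proof of the lower bound in Section 4.

Write $S=\rho V+V'/\sqrt M$, with $V'$ standard normal and independent of $V$. The function $\mathbb P(V'\le u|S)=\Phi((u-S/\sqrt M)/\rho)$ decreases in $S$ and has mean $\Phi(u)\le\Phi(u/\rho)$. Splitting according to whether $V'>u$ gives

$$\mathbb P(S>\alpha,V>\beta)\le\Phi(-\beta)\Phi(-u)+\Phi(-\alpha)\,\Phi\big((u-\alpha_+/\sqrt M)/\rho\big).$$

Insert this in (11), and use $1-\varepsilon/2=2\Phi(-u)$ and $\sup_t|\Phi(t/\rho)-\Phi(t)|=O(1/M)$. We obtain $\mathbb E\chi(g_1/\sqrt M)\le\Phi(u)+O(1/M)$. By (14),

$$\mathbb E\,\chi(\Delta_1)\le\chi(2u)+o_L(1), \tag{19}$$

where $o_L(1)\to0$ as $L\to\infty$, uniformly over problems and feasible pairs.

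Let $c=\kappa(2u)^{-\kappa-1}/\varphi(u)$ and $k(\delta)=\delta^{-\kappa}+c\chi(\delta)$. We claim that $k$ is minimal at $2u$. By (18), the condition $\varepsilon\le\varepsilon_{\kappa/2}$ gives

$$2u^2<2u\varphi(u)/\Phi(-u)\le\kappa.$$

The derivative $k'$ has the sign of $c\,\delta^{\kappa+1}\varphi(\delta-u)-\kappa$, which vanishes at $2u$. The function $\delta^{\kappa+1}\varphi(\delta-u)$ is strictly log-concave, and it is increasing at $2u$ because $2u^2<\kappa+1$. Hence $2u$ is the only interior local minimum of $k$. At the endpoints, $k(0)=\infty$ and

$$k(\infty)-k(2u)=(2u)^{-\kappa}\Big(\frac{\kappa\,\Phi(-u)}{2u\varphi(u)}-1\Big)\ge0 .$$

This proves the claim.

It follows that $(2u)^{-\kappa}-c(\chi(\delta)-\chi(2u))$ is a bounded minorant of $\delta^{-\kappa}$. By (19),

$$\liminf\ \mathbb E\,F(\Delta_1^2/\sigma^2)/\Theta\ge\delta_\varepsilon^{-\kappa}-o_L(1).$$

Apply (13) with $i=1$ and let $L\to\infty$. This gives $\liminf e_1^*(\varepsilon)/\Theta\ge\delta_\varepsilon^{-\kappa}$. The matching upper bound follows from $e_1^*\le e^*$ and $\varepsilon_{\kappa/2}<\varepsilon_\kappa$. ∎
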